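\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\gn}{gn}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\fc}{fc}
\DeclareMathOperator{\Reverse}{Reverse}
\DeclareMathOperator{\Cyc}{Cyc}
\DeclareMathOperator{\Und}{Und}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\newcommand{\gl}{\gn_{\mathrm{lin}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}

\begin{document}

\title{Undirected Guessing Games and the Worst Case\\ of the Shannon Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic guessing number of an undirected graph lies between the fractional clique cover bound and the Shannon bound, and these are always within a factor of two of each other. Baber, Christofides, Dang, Riis and Vaughan showed that neither bound is sharp. In their example for the Shannon bound the error is less than one per cent.

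We show that the error can approach the full factor of two. For every $\varepsilon>0$ there is a triangle-free undirected graph, of order $n$ say, whose guessing number is at most $(1/2+\varepsilon)n$ and whose Shannon bound is at least $(1-\varepsilon)n$. A second family of triangle-free graphs has the same gap between linear strategies and arbitrary strategies.

As a consequence we determine all the asymptotic relations between these four parameters of an undirected graph, normalised by its order.
\end{abstract}

\section{Introduction}

Suppose that $n$ players sit on the vertices of an undirected graph and that each rolls an $s$-sided die. A player sees only the dice of their neighbours, and the team wins if everybody names their own roll. If the graph has a perfect matching, then each player can name the roll of their partner, and the team wins with probability $s^{-n/2}$. How could one certify that nothing much better is possible? The usual method is to choose a winning configuration at random and to bound its entropy by Shannon's inequalities. This paper is about how far from the truth that method can be.

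These games were introduced by Riis \cite{Riis} in connection with network coding. For large $s$ the best winning probability on a graph $G$ is $s^{\gn(G)-n+o(1)}$, where $\gn(G)$ is the asymptotic guessing number. The entropy method gives an upper bound $\Sh(G)$ on $\gn(G)$. Christofides and Markstr\"om \cite{CM} gave a lower bound based on fractional clique covers, and conjectured that it is always exact. Baber, Christofides, Dang, Riis and Vaughan \cite{BCDRV} disproved this conjecture. They also found an undirected graph $R^-$ with $\gn(R^-)<\Sh(R^-)$.

The two bounds are within a factor of two of each other, and it is now known that the lower bound can lose all of this factor. On a triangle-free graph it is at most $n/2$. Cameron, Dang and Riis \cite{CDR} and Barg and Z\'emor \cite{BZ} gave triangle-free graphs with larger guessing numbers, and the constructions in \cite{CPR,GH,BSY,HX} give triangle-free graphs with guessing number $(1-o(1))n$. All of these use linear strategies.

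Much less is known about the upper bound. The results of \cite{BCDRV} place $\Sh(R^-)/\gn(R^-)$ between $1.001$ and $1.006$, and G\"urp{\i}nar \cite{Gur} narrowed this interval. We know of no larger ratio for an undirected graph in the literature. Sun and Jafar \cite{SJ} showed that non-Shannon inequalities are needed in the closely related problem of index coding, whose optimal rate is $n-\gn(G)$. Gaps in this rate can be amplified by the lexicographic products of Blasiak, Kleinberg and Lubetzky \cite{BKL}, who separated linear from non-linear index codes in this way. For the guessing number itself these products do not help: on high lexicographic powers of a graph with an edge, both bounds are $(1-o(1))n$.

We prove that the Shannon bound can also lose the whole factor of two. There are triangle-free undirected graphs with $\gn(G)\le(1/2+\varepsilon)n$ and $\Sh(G)\ge(1-\varepsilon)n$. The proof amplifies the gap for $R^-$, which we quote from \cite{BCDRV}. The same method gives triangle-free graphs on which the conjecture of Christofides and Markstr\"om fails by a factor close to two, although it is correct to within $\varepsilon n$ for linear strategies over every finite field. The graphs are extremely large, and we make no attempt to optimise their order.

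Section \ref{Sec:Def} fixes notation, and Section \ref{Sec:Con} describes three constructions. In Section \ref{Sec:Low} we bound their guessing numbers and Shannon bounds from below, and in Section \ref{Sec:Up} we bound their guessing numbers from above. The main results are stated and proved in Section \ref{Sec:Main}. Section \ref{Sec:Open} lists some open problems.

\section{Definitions}\label{Sec:Def}

Digraphs are finite, non-empty and loopless, and $\Gamma^-(v)=\{u: uv\in E(D)\}$ is the set of players that $v$ sees. Reversing every edge of $D$ gives $\Reverse(D)$. An undirected graph is a digraph which equals its reverse.

A \emph{code} for $D$ over an alphabet $\mathcal A$ of size $s\ge2$ is a set $C\subseteq\mathcal A^{V(D)}$ such that, for each $v$, any two words of $C$ that agree on $\Gamma^-(v)$ also agree at $v$. Equivalently, some strategy wins on all of $C$. The \emph{guessing number} $\gn(D,s)$ is the maximum of $\log_s|C|$. The limit $\gn(D)=\lim_{s\to\infty}\gn(D,s)$ exists and is at least every $\gn(D,s)$ \cite[Section 3]{BCDRV}.

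Let $\K$ be a finite field. A code is \emph{linear over $\K$} if $\mathcal A=\K^\ell$ for some $\ell$ and $C$ is a $\K$-subspace. We write $\gn_\K(D)$ for the supremum of $\log_s|C|$ over such codes, and $\gl(D)$ for the supremum of $\gn_\K(D)$ over all finite fields.

A \emph{polymatroid} on a finite set $E$ is a non-decreasing submodular function $h$ on the subsets of $E$ with $h(\emptyset)=0$. A set $S$ \emph{determines} an element $e$ if $h(S\cup\{e\})=h(S)$. By submodularity, this relation is transitive and is preserved when $S$ is enlarged. The \emph{Shannon bound} $\Sh(D)$ is the maximum of $h(V(D))$ over the polymatroids on $V(D)$ in which, for every $v$, we have $h(\{v\})\le1$ and $\Gamma^-(v)$ determines $v$. This is the linear program of \cite[Section 5]{BCDRV}.

For an undirected graph $G$, let $\kappa_f(G)$ be the least total weight of a non-negative weighting of the cliques in which every vertex receives weight at least $1$. Put $\fc(G)=|V(G)|-\kappa_f(G)$. The strategy of \cite{CM} is linear over any finite field $\K$, so
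\begin{equation}\label{Eq:Chain}
\fc(G)\le\gn_\K(G)\le\gl(G)\le\gn(G)\le\Sh(G).
\end{equation}

Several of our lower bounds hold for both $\gn$ and $\Sh$. We use $\varphi$ for either of these parameters, and put
\[
d_\varphi(D)=|V(D)|-\varphi(D),\qquad \delta_\varphi(D)=d_\varphi(D)/|V(D)|.
\]

The following theorem is the only computer-assisted result that we use.

\begin{theorem}[{\cite[Lemma 6.1 and Theorem 6.2]{BCDRV}}]\label{Thm:R}
There is an undirected graph $R^-$ on $10$ vertices, none of them isolated, such that
\[
20/3\le\gn(R^-)\le 59767/8929<114/17=\Sh(R^-).
\]
\end{theorem}

\section{Three constructions}\label{Sec:Con}

The first construction is standard. Given a digraph $F$ and digraphs $F_t$ for $t\in V(F)$, the \emph{substitution} $F[F_t]$ is the disjoint union of the $F_t$, together with all edges from $F_{t'}$ to $F_t$ whenever $t't\in E(F)$. When the $F_t$ are all equal, this is the lexicographic product.

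The other two constructions use a grid. Given a digraph $F$ and a finite set $\Lambda$ of \emph{coordinates}, we call the elements of $V(F)^\Lambda$ \emph{positions}. For $\Lambda'\subseteq\Lambda$, a \emph{$\Lambda'$-cube} is a maximal set of positions that agree outside $\Lambda'$. A $\{j\}$-cube is called a \emph{$j$-line}. We write $x'\to_jx$ if $x'$ and $x$ lie on a common $j$-line and $x'_jx_j\in E(F)$.

Let $D$ and $F$ be digraphs and let $g\ge2$. The digraph $\Cyc_g(D,F)$ has the vertices
\[
(i,x,u),\qquad i\in\mathbb Z_g,\quad x\in V(F)^{\mathbb Z_g\times V(D)},\quad u\in V(D).
\]
The vertices with given $i$ form \emph{layer} $i$, and those with given $i$ and $x$ form the \emph{block} $(i,x)$. The player $(i,x,u)$ sees
\begin{itemize}
\item the players $(i,x,u')$ with $u'u\in E(D)$, and
\item all players in the blocks $(i-1,x')$ with $x'\to_{(i,u)}x$.
\end{itemize}
Thus each block is a copy of $D$, and each of its players looks at the previous layer along a different coordinate.

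The last construction turns a digraph $D$ into an undirected graph. For $m\ge0$, the graph $\Und_m(D)$ has the vertices $(j,x)$ with $0\le j\le m$ and $x\in V(D)^{\{1,\dots,m\}}$. For $i<j$, we join $(i,x)$ to $(j,x')$ if $x'\to_jx$. There are no other edges. So $\Und_m(D)$ is obtained from disjoint copies of $\Und_{m-1}(D)$ by adding vertices with independent neighbourhoods, in the manner of the graphs of Zykov \cite{Zyk} and Burling \cite{Bur}.

\begin{lemma}\label{Lem:Triangle}
The graph $\Und_m(D)$ is triangle-free.
\end{lemma}

\begin{proof}
A triangle would have vertices $(i,x)$, $(j,x')$, $(l,x'')$ with $i<j<l$. The two edges at $(l,x'')$ give $x_j=x''_j=x'_j$. The third edge gives $x'_j\ne x_j$, since $D$ is loopless.
\end{proof}

We will use substitution to make a gap large, $\Cyc$ to move its two ends close to $0$ and $n$, and $\Und$ to transfer it to an undirected graph.

\section{Lower bounds using relays}\label{Sec:Low}

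We first show how to impose the constraints of two polymatroids at once. This is a dual form of the classical matroid union construction.

\begin{lemma}\label{Lem:Merge}
Give each element $e$ of a finite set $E$ a capacity $c(e)\ge0$, and write $c(S)=\sum_{e\in S}c(e)$. Let $h_1,h_2$ be polymatroids on $E$ with $h_i(\{e\})\le c(e)$ for all $e$. Then there is a polymatroid $h$ with $h(\{e\})\le c(e)$ for all $e$ and
\[
h(E)\ge h_1(E)+h_2(E)-c(E),
\]
such that $S$ determines $e$ in $h$ whenever it does so in $h_1$ or in $h_2$.
\end{lemma}

\begin{proof}
The function $f=h_1+h_2-c$ is submodular. Hence $\hat f(S)=\min_{S'\supseteq S}f(S')$ is non-decreasing and submodular, as one sees by taking the union and the intersection of two minimisers. Put $h=\hat f-\hat f(\emptyset)$. Since $\hat f(\emptyset)\le0$, we have $h(E)\ge f(E)$. The inequality $f(S'\cup\{e\})\le f(S')+c(e)$ gives $h(\{e\})\le c(e)$. If $S$ determines $e$ in $h_1$ or in $h_2$, then $f(S'\cup\{e\})\le f(S')$ for all $S'\supseteq S$, so $S$ determines $e$ in $h$.
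\end{proof}

The next lemma is the analogue for polymatroids of the submultiplicativity of index coding rates \cite{BKL}.

\begin{lemma}\label{Lem:SubLow}
We have $d_{\Sh}(F[F_t])\le d_{\Sh}(F)\max_td_{\Sh}(F_t)$.
\end{lemma}

\begin{proof}
Let $h_F$ and $h_t$ be optimal polymatroids for $F$ and $F_t$. Put $\beta_t=d_{\Sh}(F_t)$ and $\beta=\max_t\beta_t$. Let $E$ consist of the vertex set $V$ of $F[F_t]$, with capacities $1$, and a new element $e_t$ of capacity $\beta$ for each $t$. For $S\subseteq V(F_t)$ define
\[
h'_t(S)=|S|,\qquad h'_t(S\cup\{e_t\})=h_t(S)+\beta_t.
\]
The difference $h_t(S)+\beta_t-|S|$ is non-increasing in $S$ and vanishes at $S=V(F_t)$. So $h'_t$ is a polymatroid in which $V(F_t)$ determines $e_t$. Each $v\in V(F_t)$ is determined by $e_t$ and its in-neighbours in $F_t$.

Apply Lemma \ref{Lem:Merge} to the direct sum of the $h'_t$ and to the polymatroid
\[
S\mapsto|S\cap V|+\beta h_F(\{t:e_t\in S\}).
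\]
We obtain $h$ with $h(V)=h(E)\ge|V|-\beta d_{\Sh}(F)$. In $h$, the in-neighbourhood of $v\in V(F_t)$ determines $e_{t'}$ for all $t'\in\Gamma^-(t)$, hence $e_t$, and hence $v$.
\end{proof}

For the other two constructions we start from a linear strategy in which the players use values that they cannot see. We then require these values to form words of auxiliary codes, from which the players can recover them. A similar mechanism lies behind the matrices of Codenotti, Pudl\'ak and Resta \cite{CPR}. Braverman, Garg and Schvartzman \cite{BGS} amplified a different gap by replacing edges with coding networks.

An \emph{$F$-relay} in a digraph $D$ is a family $(p_t,q_t)_{t\in V(F)}$ of pairs of column vectors in $\F_2^{V(D)}$ such that, whenever $t't\in E(F)$, every player in $\supp p_t$ sees every player in $\supp q_{t'}$. Its \emph{size} is $|V(F)|$ and its \emph{matrix} is $\sum_tp_tq_t^{\mathsf T}$. Exchanging $p_t$ and $q_t$ gives a $\Reverse(F)$-relay in $\Reverse(D)$ with the transposed matrix.

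\begin{lemma}\label{Lem:Relay}
Suppose that $D$ has an $F_\lambda$-relay $(p_{\lambda,t},q_{\lambda,t})$ for each $\lambda$ in a finite set, and let $M$ be the sum of their matrices. Then, for $\varphi\in\{\gn,\Sh\}$,
\[
d_\varphi(D)\le\rank(\Id+M)+\sum_\lambda d_\varphi(F_\lambda).
\]
\end{lemma}

\begin{proof}
Write $V=V(D)$ and $r=\rank(\Id+M)$. For $\varphi=\gn$ we use the alphabet $\F_2^\ell$, of size $s$. There are $s^{|V|-r}$ words $z$ with $z=Mz$. For each $\lambda$, independently, let $C_\lambda$ be a uniformly random translate of a largest code for $F_\lambda$. This is again a code. Keep those $z$ for which $(q_{\lambda,t}^{\mathsf T}z)_t\in C_\lambda$ for every $\lambda$. The expected number of words kept is
\[
s^{|V|-r}\prod_\lambda s^{\gn(F_\lambda,s)-|V(F_\lambda)|}.
\]
They form a code for $D$. Indeed, if $v\in\supp p_{\lambda,t}$, then $v$ can compute $q_{\lambda,t'}^{\mathsf T}z$ for all $t'\in\Gamma^-(t)$, and so can deduce $q_{\lambda,t}^{\mathsf T}z$. The sum of these values over all such pairs $(\lambda,t)$ is $(Mz)_v=z_v$. Now let $\ell\to\infty$.

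For $\varphi=\Sh$, let $E$ consist of $V$ and the pairs $(\lambda,t)$, all with capacity $1$. Let $h_1$ be the rank function of the linear forms $z_v$ and $q_{\lambda,t}^{\mathsf T}z$ on $\ker(\Id+M)$. Let $h_2$ be the direct sum of the polymatroid $S\mapsto|S|$ on $V$ and optimal polymatroids for the $F_\lambda$. Lemma \ref{Lem:Merge} gives $h$ with
\[
h(V)=h(E)\ge|V|-r-\sum_\lambda d_{\Sh}(F_\lambda).
\]
The three deductions made by $v$ above are valid in $h_1$, $h_2$ and $h_1$ respectively. So $\Gamma^-(v)$ determines $v$ in $h$.
\end{proof}

\begin{lemma}\label{Lem:CycLow}
Let $F$ be undirected, let $D_0$ be a single vertex, and let $D_{l+1}=\Cyc_g(D_l,F)$. Then $\delta_\varphi(D_l)$ and $\delta_\varphi(\Reverse(D_l))$ are both at most
\[
(1-1/g)^l+l\,\delta_\varphi(F).
\]
\end{lemma}

\begin{proof}
We find $F$-relays in $D_l$, of total size $l|V(D_l)|$, whose matrices have a sum $M_l$ with $\rank(\Id+M_l)=(1-1/g)^l|V(D_l)|$. Both bounds then follow from Lemma \ref{Lem:Relay}, because $F=\Reverse(F)$. For $l=0$ we take no relays.

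Given the relays of $D_l$, copy them into every block of $D_{l+1}$. Add one more relay for each coordinate $(i,u)$ and each $(i,u)$-line, as follows. If $x$ is the position on the line with $x_{(i,u)}=t$, let $p_t$ be the unit vector at $(i,x,u)$, and let $q_t$ be row $u$ of $\Id+M_l$, placed on the block $(i-1,x)$. The definition of $\Cyc_g$ shows that this is an $F$-relay. The added relays have total size $|V(D_{l+1})|$.

The matrix $\Id+M_{l+1}$ is the direct sum, over all positions $x$, of the matrices $(\Id+\Pi)\otimes(\Id+M_l)$, where $\Pi$ is the permutation matrix of a $g$-cycle. Since $\Id+\Pi$ has rank $g-1$ over $\F_2$, the induction is complete.
\end{proof}

\begin{lemma}\label{Lem:UndLow}
For every digraph $D$,
\[
\delta_\varphi(\Und_m(D))\le\frac1{m+1}+\delta_\varphi(D)+\delta_\varphi(\Reverse(D)).
\]
\end{lemma}

\begin{proof}
Let $k=|V(D)|$, so that the graph has $(m+1)k^m$ vertices. Let $e_{j,x}$ be the unit vector at $(j,x)$, and put $f_{j,x}=\sum_{i<j}e_{i,x}$. For $1\le j\le m$, as $x$ runs over a $j$-line, the pairs $(f_{j,x},e_{j,x})$ form a $D$-relay and the pairs $(e_{j,x},f_{j,x})$ form a $\Reverse(D)$-relay. There are $mk^{m-1}$ relays of each kind. If $M$ is the sum of their matrices, then $\Id+M$ is a direct sum of all-ones matrices, one for each $x$. Its rank is $k^m$, and Lemma \ref{Lem:Relay} gives the result.
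\end{proof}

\section{Upper bounds using entropy}\label{Sec:Up}

All random variables take finitely many values. For a family $X=(X_v)_{v\in V}$ and a further random variable $W$, put
\[
T(X)=\sum_vH(X_v)-H(X),\qquad T(X;W)=T(X)+I(X;W)=\sum_vH(X_v)-H(X\mid W).
\]
The first quantity is the total correlation of $X$. If $X$ is partitioned into subfamilies $Y_1,\dots,Y_k$, then the chain rule and subadditivity give
\begin{align}
T(X)&=\sum_tT(Y_t)+\Big(\sum_tH(Y_t)-H(X)\Big),\label{Eq:Split}\\
T(X)&=\sum_tT(Y_t;Y_{<t}),\qquad\qquad T(X;W)\ge\sum_tT(Y_t;W).\label{Eq:TChain}
\end{align}

For $c\ge1$, we call a digraph $D$ \emph{$c$-bounded} if every family $X$ indexed by $V(D)$ satisfies
\begin{equation}\label{Eq:Bounded}
\sum_vI(X_v;X_{\Gamma^-(v)})\le c\,T(X).
\end{equation}
Each term on the left is at most $T(X)$, so a digraph of order $n$ is $n$-bounded. We call $D$ \emph{$c$-bounded over $\K$} if \eqref{Eq:Bounded} holds whenever the $X_v$ are $\K$-linear functions, possibly vector-valued, of one uniformly random vector over $\K$.

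Lemmas \ref{Lem:Basic}--\ref{Lem:CycUp} also hold over $\K$, with all random variables linear and with $\gn_\K$ in place of $\gn$. The proofs are identical. They only form tuples of variables and condition on them, and both operations preserve linearity up to translation.

\begin{lemma}\label{Lem:Basic}
If $D$ is $c$-bounded, then $\gn(D)\le(1-1/c)|V(D)|$. Moreover, for all $X$ and $W$,
\begin{equation}\label{Eq:Side}
\sum_vI(X_v;X_{\Gamma^-(v)},W)\le c\,T(X;W).
\end{equation}
\end{lemma}

\begin{proof}
If $X$ is uniform on a code, then the left side of \eqref{Eq:Bounded} is $\sum_vH(X_v)$. Hence $H(X)\le(1-1/c)\sum_vH(X_v)$, which gives the first claim.

For the second, apply \eqref{Eq:Bounded} given each value of $W$, and average. This gives
\[
\sum_vI(X_v;X_{\Gamma^-(v)}\mid W)\le c\,T(X;W)-c\sum_vI(X_v;W).
\]
Add $\sum_vI(X_v;W)$ to both sides and use $c\ge1$.
\end{proof}

The next lemma is a version of the supermultiplicativity argument in \cite{BKL}.

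\begin{lemma}\label{Lem:SubUp}
Suppose that each $F_t$ is $c_t$-bounded with $c_t\le\Omega$, and that
\[
\sum_tc_tI(Y_t;Y_{\Gamma^-(t)})\le\Omega\Big(\sum_tH(Y_t)-H(Y)\Big)
\]
for every family $Y$ indexed by $V(F)$. Then $F[F_t]$ is $\Omega$-bounded. In particular, the lexicographic product of a $c$-bounded and a $c'$-bounded digraph is $cc'$-bounded.
\end{lemma}

\begin{proof}
Let $Y_t$ be the part of $X$ indexed by $F_t$. By \eqref{Eq:Side}, the vertices of $F_t$ contribute at most $c_tT(Y_t)+c_tI(Y_t;Y_{\Gamma^-(t)})$ to the left side of \eqref{Eq:Bounded}. Sum over $t$ and use \eqref{Eq:Split}.
\end{proof}

An undirected graph with an edge is never $c$-bounded for $c<2$. The following lemma shows that passing from $D$ to an undirected graph costs only an additive $1$, however large $m$ is.

\begin{lemma}\label{Lem:UndUp}
If $D$ is $c$-bounded, then $\Und_m(D)$ is $(1+c)$-bounded for every $m$.
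\end{lemma}

\begin{proof}
We allow the players at each position $x$ to see an extra random variable $Z_x$. We prove by induction on $m$ that, for all $X$ and all $(Z_x)$,
\begin{equation}\label{Eq:Und}
\sum_{v=(j,x)}I(X_v;X_{\Gamma^-(v)},Z_x)\le(1+c)\,T(X)+\sum_xI(X;Z_x).
\end{equation}
The lemma is the case of constant $Z_x$. For $m=0$ there is one vertex, and \eqref{Eq:Und} is an equality. Exactly as in Lemma \ref{Lem:Basic}, inequality \eqref{Eq:Und} implies that, for every $W$,
\begin{equation}\label{Eq:UndCond}
\sum_{v=(j,x)}I(X_v;X_{\Gamma^-(v)},Z_x,W)\le(1+c)\,T(X;W)+\sum_xI(X;Z_x\mid W).
\end{equation}

Let $m\ge1$. Order $V(D)$ arbitrarily, and write positions as $x=(y,t)$ with $t=x_m$. Let $Y_t$ be the family of variables at the vertices $(j,x)$ with $j<m$ and $x_m=t$. These vertices induce a copy of $\Und_{m-1}(D)$. Let $Y$ be the union of the $Y_t$. Write $A_{y,t}$ for the variable at $(m,(y,t))$, and put
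\[
A_y=(A_{y,t})_{t\in V(D)},\qquad B_{y,t}=(A_{y,t'})_{t'\in\Gamma^-(t)}.
\]

For $j<m$, the variables that $(j,(y,t))$ sees outside $Y_t$ are $B_{y,t}$ and $Z_{y,t}$. Apply \eqref{Eq:UndCond} to $Y_t$, with these as the extra variables and with $W=Y_{<t}$. The vertices of $Y_t$ contribute at most
\[
(1+c)\,T(Y_t;Y_{<t})+\sum_yI(Y_t;B_{y,t},Z_{y,t}\mid Y_{<t})
\]
to the left side of \eqref{Eq:Und}. By the chain rule,
\begin{align*}
I(Y_t;B_{y,t},Z_{y,t}\mid Y_{<t})&=I(Y_t;B_{y,t}\mid Y_{<t})+I(Y_t;Z_{y,t}\mid Y_{<t},B_{y,t})\\
&\le I(Y_t;A_y\mid Y_{<t})+I(Y,B_{y,t};Z_{y,t}).
\end{align*}
Also $\sum_tI(Y_t;A_y\mid Y_{<t})=I(Y;A_y)\le T(A_y;Y)$. So the vertices with $j<m$ contribute at most
\begin{equation}\label{Eq:Old}
(1+c)\,T(Y)+\sum_yT(A_y;Y)+\sum_{y,t}I(Y,B_{y,t};Z_{y,t}).
\end{equation}

All neighbours of $(m,(y,t))$ belong to $Y$. We let this player see $B_{y,t}$ as well, so that its contribution is at most
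\[
I(A_{y,t};Y,B_{y,t})+I(A_{y,t};Z_{y,t}\mid Y,B_{y,t}).
\]
For fixed $y$, we bound the sum of the first terms by applying \eqref{Eq:Side} to $D$. Hence the vertices with $j=m$ contribute at most
\begin{equation}\label{Eq:New}
c\sum_yT(A_y;Y)+\sum_{y,t}I(A_{y,t};Z_{y,t}\mid Y,B_{y,t}).
\end{equation}
Add \eqref{Eq:Old} and \eqref{Eq:New}. The two terms involving $Z_{y,t}$ sum to $I(Y,B_{y,t},A_{y,t};Z_{y,t})$, which is at most $I(X;Z_{y,t})$. By \eqref{Eq:TChain}, we have $T(Y)+\sum_yT(A_y;Y)\le T(X)$. This proves \eqref{Eq:Und}.
\end{proof}

We now turn to $\Cyc_g$. Placing copies of $D$ on an ordinary directed $g$-cycle multiplies the constant in \eqref{Eq:Bounded} by $g/(g-1)$. When the players look along different coordinates, and $g$ is large in terms of $F$, almost none of this increase survives. It is essential that the condition on $g$ does not involve the order of $D$ or of $F$.

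\begin{lemma}\label{Lem:CycUp}
Let $0<\eta,\theta<1$ and $\rho=\theta^{1/\eta}$. Suppose that $D$ is $c$-bounded with $c\ge1+\eta$, that $F$ is $\Omega$-bounded, and that $g\ge3\Omega/(\theta\rho)$. Then $\Cyc_g(D,F)$ is $(c+4\theta/g)$-bounded.
\end{lemma}

\begin{proof}
Write $U=V(D)$. Let $X$ be a family indexed by the vertices, let $Y_i$ be its part in layer $i$, and let $w_i$ be the contribution of this layer to the left side of \eqref{Eq:Bounded}. Put
\[
T_i=T(Y_i;Y_{i-1}),\qquad I_i=I(Y_i;Y_{i-1}),\qquad \sigma_i=c\,T_i-w_i.
\]
By cyclic symmetry we may assume that $T_0$ is the smallest of the $T_i$. Layer $g$ means layer $0$.

For $0\le l\le g$ let $\Lambda_l=\{1,\dots,l\}\times U$. Write $Y_{i,B}$ for the part of $Y_i$ at the positions in $B$, and define
\[
\Delta(i,l)=\sum_{\Lambda_l\text{-cubes }B}H(Y_{i,B})-H(Y_i)\ge0,\qquad \tau_i=\Delta(i-1,i-1)-\Delta(i-1,i).
\]
We will show that, for $1\le i\le g$, we have $\sigma_i\ge0$ and
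\begin{align}
c\,I_i&\le\theta T_i+(2\sigma_i+\Omega\tau_i)/\rho,\label{Eq:Claim1}\\
\Delta(i,i)&\le\Delta(i-1,i)+\sigma_i.\label{Eq:Claim2}
\end{align}

Fix $i$. In Steps 1--3 we abbreviate $Y=Y_i$ and $A=Y_{i-1}$. We write $Y_x,A_x$ and $Y_B,A_B$ for their parts at a position $x$ or at a set $B$ of positions, and $X_{x,u}$ for the variable at $(i,x,u)$. Let $Z_u(x)$ be the tuple of all $A_{x'}$ with $x'\to_{(i,u)}x$, and let $Z_J(x)=(Z_u(x))_{u\in J}$ for $J\subseteq U$. Thus $w_i=\sum_{x,u}w_{x,u}$, where
\[
w_{x,u}=I(X_{x,u};X_{x,\Gamma^-(u)},Z_u(x)).
\]
Define
\[
e(J)=\sum_xH(Y_x\mid Z_J(x))-H(Y\mid A)\ge0,
\]
and note that $\sum_xT(Y_x;Z_J(x))=T_i-e(J)$ and $e(\emptyset)\le T_i$.

\medskip\noindent\emph{Step 1: an upper bound on $e$.}
For every $J$, the chain rule gives
\[
w_{x,u}\le I(X_{x,u};X_{x,\Gamma^-(u)},Z_J(x))+I(Y_x;Z_u(x)\mid Z_J(x)),
\]
and the last term vanishes if $u\in J$. Sum over $x$ and $u$, applying \eqref{Eq:Side} in each block. We obtain
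\begin{equation}\label{Eq:Drop}
\sum_{u\notin J}\big(e(J)-e(J\cup\{u\})\big)\ge c\,e(J)-\sigma_i.
\end{equation}
In particular $\sigma_i\ge c\,e(U)\ge0$.

Let $f(r)$ be the expectation of $e(J)$ when each $u$ is omitted from $J$ independently with probability $r$. Differentiating this polynomial (the Margulis--Russo formula) shows that the left side of \eqref{Eq:Drop} has expectation $rf'(r)$. Hence $(f(r)-\sigma_i/c)r^{-c}$ is non-decreasing on $(0,1]$. Since $f(1)=e(\emptyset)\le T_i$, it follows that
\begin{equation}\label{Eq:Upper}
f(\rho)\le\rho^cT_i+\sigma_i.
\end{equation}

\medskip\noindent\emph{Step 2: a lower bound on $e$.}
Let $X_{*,u}=(X_{x,u})_x$, and put
\[
a_u=\sum_xw_{x,u}-\sum_xH(X_{x,u})+H(X_{*,u}\mid X_{*,\Gamma^-(u)}).
\]
Apply \eqref{Eq:Bounded} for $D$ to the tuples $X_{*,u}$. Together with \eqref{Eq:Split} and $c\ge1$, this gives
\begin{equation}\label{Eq:SumA}
\sum_ua_u=w_i-\sum_u\Big(T(X_{*,u})+I(X_{*,u};X_{*,\Gamma^-(u)})\Big)\ge w_i-c\,T(Y)=c\,I_i-\sigma_i.
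\end{equation}

For $J\subseteq U$, let $\mathcal B(J)$ be the set of $(\Lambda_{i-1}\cup(\{i\}\times J))$-cubes, and put
\[
\psi(J)=\sum_{B\in\mathcal B(J)}H(Y_B\mid A_B)-H(Y\mid A),\qquad \alpha(J)=\sum_{B\in\mathcal B(J)}H(A_B).
\]
If $x\in B\in\mathcal B(J)$, then $Z_J(x)$ is part of $A_B$. Hence $0\le\psi(J)\le e(J)$. Also $\alpha$ is non-increasing, and $\alpha(\emptyset)-\alpha(U)=\tau_i$.

Let $u\notin J$. The coordinate $(i,u)$ splits each $B\in\mathcal B(J\cup\{u\})$ into cubes $B_t\in\mathcal B(J)$, one for each $t\in V(F)$. Let $B_t^-$ be the union of the $B_{t'}$ with $t'\in\Gamma^-(t)$. Then
\begin{align}
\sum_tH(Y_{B_t}\mid A_{B_t})-H(Y_B\mid A_B)&\ge\sum_tI(Y_{B_t};A_{B_t^-}\mid A_{B_t})\notag\\
&\ge\sum_tI(Y_{B_t};A_{B_t^-})-\sum_tI(A_{B_t};A_{B_t^-})\notag\\
&\ge\sum_tI(Y_{B_t};A_{B_t^-})-\Omega\Big(\sum_tH(A_{B_t})-H(A_B)\Big),\label{Eq:Cube}
\end{align}
where the last step uses that $F$ is $\Omega$-bounded. For $x\in B_t$ the tuple $Z_u(x)$ is part of $A_{B_t^-}$, so
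\begin{align*}
\sum_{x\in B_t}\big(H(X_{x,u})-w_{x,u}\big)&\ge H(X_{B_t,u}\mid X_{B_t,\Gamma^-(u)},A_{B_t^-})\\
&\ge H(X_{B_t,u}\mid X_{B_t,\Gamma^-(u)})-I(Y_{B_t};A_{B_t^-}).
\end{align*}
Summing over $B$ and $t$ and using subadditivity, we find that $\sum_{B,t}I(Y_{B_t};A_{B_t^-})\ge a_u$. Thus \eqref{Eq:Cube}, summed over $B$, gives
\[
\psi(J)-\psi(J\cup\{u\})\ge a_u-\Omega\big(\alpha(J)-\alpha(J\cup\{u\})\big).
\]
Adding the elements of $U\setminus J$ one at a time, we obtain $e(J)\ge\psi(J)\ge\sum_{u\notin J}a_u-\Omega\tau_i$. By \eqref{Eq:SumA},
\[
f(\rho)\ge\rho(c\,I_i-\sigma_i)-\Omega\tau_i.
\]
Together with \eqref{Eq:Upper} and $\rho^{c-1}\le\theta$, this proves \eqref{Eq:Claim1}.

\medskip\noindent\emph{Step 3: proof of \eqref{Eq:Claim2}.}
With sums over the $\Lambda_i$-cubes $B$, we have
\[
\sum_BI(Y_B;A_B)\le\sum_BH(A_B)-H(A\mid Y)=\Delta(i-1,i)+I_i.
\]
Therefore
\[
\Delta(i,i)=\sum_BI(Y_B;A_B)+\psi(U)-I_i\le\Delta(i-1,i)+\psi(U).
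\]
Since $\psi(U)\le e(U)\le\sigma_i$, this proves \eqref{Eq:Claim2}.

\medskip\noindent\emph{Step 4: summing around the cycle.}
Let $N=\sum_iT_i$, $S=\sum_i\sigma_i$ and $I_{\min}=\min_iI_i$. By \eqref{Eq:Claim2} the $\tau_i$ telescope, giving
\[
\sum_i\tau_i\le\Delta(0,0)+S\le T_0+S\le N/g+S.
\]
Summing \eqref{Eq:Claim1} and using the hypothesis on $g$, we get
\[
cg\,I_{\min}\le\theta N+\frac{(2+\Omega)S+\Omega N/g}{\rho}\le2\theta N+gS.
\]
Apply the identity in \eqref{Eq:TChain} to the layers in cyclic order, starting at a layer with $I_i=I_{\min}$. It gives $N\le T(X)+I_{\min}$. As $I_{\min}\le T_0\le N/2$, we also have $N\le2T(X)$. Finally,
\[
\sum_iw_i=cN-S\le c\,T(X)+c\,I_{\min}-S\le(c+4\theta/g)\,T(X).\qedhere
\]
\end{proof}

Two more facts are needed to start the constructions. The first is a standard random coding argument, which turns an upper bound on a guessing number into an entropy inequality.

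\begin{lemma}\label{Lem:Random}
For every digraph $D$ and every family $X$ indexed by $V(D)$,
\[
d_{\gn}(D)\min_vI(X_v;X_{\Gamma^-(v)})\le T(X).
\]
\end{lemma}

\begin{proof}
Use logarithms to base $2$, and let $n=|V(D)|$. We may assume that the minimum $w$ is positive. Fix $0<\gamma<w/4$, and let $P$ be the law of $\ell$ independent copies of $X$. Call a tuple $(z_v)_{v\in S}$ of sequences of length $\ell$ \emph{typical} if $|\log P(z_{S'})+\ell H(X_{S'})|\le\gamma\ell$ for all $S'\subseteq S$.

Let $s=\lfloor2^{\ell(w-4\gamma)}\rfloor$. For each $v$, choose sequences $z_v(1),\dots,z_v(s)$ from the marginal of $P$ at $v$, all choices being independent. Let $C$ be the set of $a\in\{1,\dots,s\}^{V(D)}$ such that $(z_v(a_v))_v$ is typical, and there are no $v$ and $b\ne a_v$ for which $(z_v(b),(z_u(a_u))_{u\in\Gamma^-(v)})$ is typical. Then $C$ is a code.

A given $a$ meets the first condition with probability at least $(1-o(1))2^{-\ell(T(X)+(n+1)\gamma)}$ as $\ell\to\infty$. Given the sequences $z_v(a_v)$, each pair $(v,b)$ violates the second condition with probability at most $2^{-\ell(w-3\gamma)}$. There are fewer than $ns$ such pairs, so
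\[
\mathbf E|C|\ge(1-o(1))\,s^n2^{-\ell(T(X)+(n+1)\gamma)}.
\]
Let $\ell\to\infty$ and then $\gamma\to0$ to obtain $\gn(D)\ge n-T(X)/w$.
\end{proof}

The second is the tensor product argument which relates the ranks of a graph and its complement; compare \cite{LS,BC}.

\begin{lemma}\label{Lem:Tensor}
Let $F$ be undirected. Suppose that $M$ is a $V(F)\times V(F)$ matrix over $\K$, of rank $r$, with non-zero diagonal entries and with $M_{uv}=0$ whenever $uv\in E(F)$. Then $F$ is $r$-bounded over $\K$.
\end{lemma}

\begin{proof}
Use logarithms to base $|\K|$. Let $X$ be a linear family, and let $L$ be the annihilator of the range of $X$ in the dual of the direct sum of the ranges of the $X_v$. Then $\dim L=T(X)$. The elements of $L$ supported on $\{v\}\cup\Gamma^-(v)$ have $v$-components spanning a space of dimension $w_v=I(X_v;X_{\Gamma^-(v)})$. Choose $w_v$ such elements $\xi_{v,j}$ with independent $v$-components.

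Write $M_{uv}=b_u\cdot b'_v$ with $b_u,b'_v\in\K^r$. We claim that the vectors $\xi_{u,j}\otimes b_u$ in $L\otimes\K^r$ are independent. Take the $v$-component of the first factor and pair the second factor with $b'_v$. This kills every vector with $u\ne v$, whether or not $u$ is adjacent to $v$, and maps those with $u=v$ to independent vectors. The claim follows, and so $\sum_vw_v\le r\,T(X)$.
\end{proof}

\section{Main results}\label{Sec:Main}

We begin with the limit on how far apart the parameters in \eqref{Eq:Chain} can be.

\begin{lemma}\label{Lem:Two}
For every undirected graph $G$ of order $n$, we have $\Sh(G)\le\min\{n,2\fc(G)\}$.
\end{lemma}

\begin{proof}
Take a maximal matching, with $\mu$ edges. Its $2\mu$ vertices contain the neighbourhood of every other vertex, so $\Sh(G)\le2\mu\le n$. Its edges and the unmatched vertices form a clique cover, so $\fc(G)\ge\mu$.
\end{proof}

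So no two of the parameters differ by a factor of more than $2$, or by more than $n/2$. Our main theorem shows that both limits can be approached in each of the last two inequalities of \eqref{Eq:Chain}.

\begin{theorem}\label{Thm:Main}
Let $0<\varepsilon<1$.
\begin{enumerate}
\item There is a triangle-free undirected graph $G$ with
\[
\gn(G)\le(1/2+\varepsilon)|V(G)|\qquad\text{and}\qquad\Sh(G)\ge(1-\varepsilon)|V(G)|.
\]
\item There is a triangle-free undirected graph $G$ with
\[
\gl(G)\le(1/2+\varepsilon)|V(G)|\qquad\text{and}\qquad\gn(G)\ge(1-\varepsilon)|V(G)|.
\]
\end{enumerate}
In particular, over undirected graphs with at least one edge, the ratios $\Sh/\gn$ and $\gn/\gl$ both have supremum $2$.
\end{theorem}

The two parts differ only in the graph $F$ that is fed into the constructions. We describe these graphs first.

\begin{lemma}\label{Lem:SeedSh}
For every $\gamma>0$ there are $\Omega\ge1$ and an $\Omega$-bounded undirected graph $F$ such that $\Omega\,\delta_{\Sh}(F)\le\gamma$.
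\end{lemma}

\begin{proof}
Put $\beta=d_{\gn}(R^-)$ and $\beta'=d_{\Sh}(R^-)$, so that $\beta>\beta'>0$ by Theorem \ref{Thm:R}. As $X$ ranges over the families indexed by $V(R^-)$, consider the vectors
\[
\big(I(X_v;X_{\Gamma^-(v)})-T(X)/\beta\big)_v\in\mathbb R^{10}.
\]
By Lemma \ref{Lem:Random}, none of them lies in the open positive orthant. Taking independent products shows that they are closed under addition. By rational approximation, the convex cone that they generate also misses the open positive orthant. A separating hyperplane gives $\lambda_v\ge0$, with sum $1$, such that
\[
\sum_v\lambda_vI(X_v;X_{\Gamma^-(v)})\le T(X)/\beta\qquad\text{for all }X.
\]

For a positive integer $N$, put $n_v=\lfloor N\lambda_v\rfloor+1$ and $\Omega_1=N/\beta+10$. Since each mutual information above is at most $T(X)$, we have
\[
\sum_vn_vI(X_v;X_{\Gamma^-(v)})\le\Omega_1T(X).
\]
Placing the same random bit at $v$ and at one of its neighbours, and constants elsewhere, shows that $n_v\le\Omega_1$.

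Let $F_1$ be obtained from $R^-$ by substituting a complete graph of order $n_v$ for each $v$. It has at least $N$ vertices, and it is $\Omega_1$-bounded by Lemma \ref{Lem:SubUp}. A complete graph has $d_{\Sh}=1$, so Lemma \ref{Lem:SubLow} gives $d_{\Sh}(F_1)\le\beta'$. Hence
\[
\Omega_1\delta_{\Sh}(F_1)\le\beta'/\beta+10\beta'/N,
\]
which is less than $1$ for large $N$. By the same two lemmas, the $l$th lexicographic power of $F_1$ is $\Omega_1^l$-bounded and has $\delta_{\Sh}\le\delta_{\Sh}(F_1)^l$. Take $l$ large.
\end{proof}

For linear strategies we combine two graphs that prefer different characteristics. This idea appears in \cite{Alon,LS,BKL,BC}.

\begin{lemma}\label{Lem:SeedLin}
For every $\gamma>0$ there are $\Omega\ge1$ and an undirected graph $F$, which is $\Omega$-bounded over every finite field, such that $\Omega\,\delta_{\gn}(F)\le\gamma$.
\end{lemma}

\begin{proof}
Let $P$ be the graph on the $3$-element subsets of $\{1,\dots,k\}$ in which two sets are adjacent if they share exactly one element. Let $Q$ be its complement, and let $F=P[Q]$. Consider the matrices
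\[
M=(|u\cap v|)_{u,v},\qquad M'=(|u\cap v|-1)_{u,v},
\]
whose ranks are at most $k$ and $k+1$. In characteristic $2$, the matrix $M$ has non-zero diagonal and vanishes on the edges of $Q$. In odd characteristic, $M'$ has non-zero diagonal and vanishes on the edges of $P$.

Colouring a triple by its two least elements properly colours $P$ with at most $k^2$ colours. Colouring it by its least element and the sum of the other two properly colours $Q$ with at most $2k^2$ colours. Over any field, the matrix that indicates equality of colours satisfies the hypothesis of Lemma \ref{Lem:Tensor}. So over every finite field, one of $P$ and $Q$ is $(k+1)$-bounded and the other is $2k^2$-bounded. By Lemma \ref{Lem:SubUp}, the graph $F$ is $\Omega$-bounded over every finite field, with $\Omega=2k^2(k+1)$.

The kernel of $M$ over $\F_2$ is a code for $P$, so $d_{\gn}(P)\le k$. Now use the alphabet $\F_3^\ell$, of size $s$, on $F$. Let $r\le k+1$ be the rank of $M'$ over $\F_3$. If $z_t$ is the word on the copy of $Q$ indexed by $t$, then $M'z_t$ takes $s^r$ values equally often. Keep the words for which $(M'z_t)_t$ lies in a largest code for $P$ over these $s^r$ values. A player in copy $t$ can deduce $M'z_t$ from the adjacent copies, and then their own value from their neighbours in $Q$. The proportion of words kept is $s^{-r(|V(P)|-\gn(P,s^r))}$. Letting $\ell\to\infty$ gives $d_{\gn}(F)\le k(k+1)$.

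Since $F$ has $\binom k3^2$ vertices, $\Omega\,\delta_{\gn}(F)=O(1/k)$. Take $k$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Main}]
Choose a positive integer $L$ with $e^{-L}\le\varepsilon/6$, and put
\[
\eta=\varepsilon,\qquad\theta=\frac{\varepsilon}{4L},\qquad\rho=\theta^{1/\eta},\qquad\gamma=\frac{\varepsilon\theta\rho}{24L}.
\]
For part 1, take $F$ and $\Omega$ from Lemma \ref{Lem:SeedSh} and let $\varphi=\Sh$. For part 2, take them from Lemma \ref{Lem:SeedLin}, let $\varphi=\gn$, and read ``bounded'' as ``bounded over every finite field''.

Let $g=\lceil3\Omega/(\theta\rho)\rceil$, which is at most $4\Omega/(\theta\rho)$. Define $D_l$ as in Lemma \ref{Lem:CycLow}, and put
\[
D=D_{gL},\qquad G=\Und_m(D),\qquad m=\lceil3/\varepsilon\rceil.
\]
The graph $G$ is undirected, and it is triangle-free by Lemma \ref{Lem:Triangle}.

A single vertex is $(1+\varepsilon)$-bounded. By Lemma \ref{Lem:CycUp} and induction, $D_l$ is $(1+\varepsilon+4\theta l/g)$-bounded, so $D$ is $(1+2\varepsilon)$-bounded. By Lemma \ref{Lem:UndUp}, the graph $G$ is $(2+2\varepsilon)$-bounded. Since $1-1/(2+2\varepsilon)\le1/2+\varepsilon$, Lemma \ref{Lem:Basic} gives the required upper bound on $\gn(G)$ in part 1, and on every $\gn_\K(G)$ in part 2.

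By Lemma \ref{Lem:CycLow}, both $\delta_\varphi(D)$ and $\delta_\varphi(\Reverse(D))$ are at most
\[
e^{-L}+gL\,\delta_\varphi(F)\le\frac\varepsilon6+\frac{4L\gamma}{\theta\rho}=\frac\varepsilon3.
\]
Lemma \ref{Lem:UndLow} now gives $\delta_\varphi(G)\le\varepsilon$, which is the required lower bound. The statement about the suprema follows from \eqref{Eq:Chain} and Lemma \ref{Lem:Two}.
\end{proof}

We finish by showing that \eqref{Eq:Chain} and Lemma \ref{Lem:Two} are the only asymptotic constraints on the four normalised parameters. For this we quote a result of Codenotti, Pudl\'ak and Resta \cite{CPR} (see also \cite[Section 1.1.2]{GH}). For arbitrarily large $n$, there is a triangle-free graph of order $n$ with a matrix over $\F_2$, of rank $O(n^{3/4})$, that has ones on the diagonal and zeros at all pairs of distinct non-adjacent vertices. The kernel of this matrix is a code, so these graphs have $\gn_{\F_2}=(1-o(1))n$.

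\begin{theorem}\label{Thm:Simplex}
As $G$ ranges over all undirected graphs, the closure of the set of points
\[
\frac1{|V(G)|}\big(\fc(G),\gl(G),\gn(G),\Sh(G)\big)
\]
is the set $\{a\in\mathbb R^4:a_1\le a_2\le a_3\le a_4\le\min\{1,2a_1\}\}$.
\end{theorem}

\begin{proof}
Every such point lies in this set, by \eqref{Eq:Chain} and Lemma \ref{Lem:Two}. The set is the simplex with vertices
\[
(0,0,0,0),\quad(\tfrac12,\tfrac12,\tfrac12,1),\quad(\tfrac12,\tfrac12,1,1),\quad(\tfrac12,1,1,1),\quad(1,1,1,1).
\]
The first is attained by a single vertex, and the last is approached by complete graphs. The three in the middle are approached by the graphs in parts 1 and 2 of Theorem \ref{Thm:Main} and by the graphs of \cite{CPR}, in that order. Indeed, each of these graphs is triangle-free, so its value of $\fc$ lies between $\Sh/2$ and half its order. The remaining coordinates then follow from \eqref{Eq:Chain}.

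The parameters $\fc$, $\gn$, $\Sh$ and each $\gn_\K$ are additive over disjoint unions. So for a disjoint union of graphs $G_j$,
\[
\sum_j\gn_{\F_2}(G_j)\le\gl\Big(\bigsqcup_jG_j\Big)\le\sum_j\gl(G_j).
\]
In each of the five families, $(\gl-\gn_{\F_2})/|V|$ tends to $0$; for the graphs of Theorem \ref{Thm:Main} this is because $\gn_{\F_2}\ge\fc$. Disjoint unions of these graphs, in suitable proportions, therefore approach every point of the simplex.
\end{proof}

\section{Open Problems}\label{Sec:Open}

Each application of $\Cyc_g$ increases the order exponentially, so our proof gives only a very slow rate of convergence.

\begin{problem}
Is there a constant $\gamma>0$ such that, for arbitrarily large $n$, some undirected graph of order $n$ has $\Sh(G)-\gn(G)\ge n/2-n^{1-\gamma}$?
\end{problem}

It is shown in \cite{BCDRV} that the bound obtained from the Zhang--Yeung inequality is not sharp either. Our proof does not extend to that bound as it stands, because we do not know whether Lemma \ref{Lem:Merge} preserves the inequality.

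\begin{problem}
Can the Zhang--Yeung bound of an undirected graph exceed its guessing number by a factor arbitrarily close to $2$?
\end{problem}

Finally, our argument uses only that $\gn(R^-)<\Sh(R^-)$. The exact value of $\gn(R^-)$, asked for in \cite{BCDRV}, is not determined here.

\end{document}
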